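# Time horizons for community recovery in partially observed stochastic block Ornstein–Uhlenbeck processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how long a $d$-dimensional stochastic block Ornstein–Uhlenbeck (SBOU) process must be followed to recover the communities of $m=d^\beta$ randomly chosen coordinates, when the other coordinates are never recorded. We treat Brownian noise and a symmetric, assortative block model with non-zero mean edge weight and degrees of order $n=d^\alpha$, where $0<\alpha\le1$ and $0<\beta<1$. Suppose that the noise covariance is the identity and that $(1-\beta)/\alpha$ is not an integer, and let $\ell$ be its ceiling. We prove that the optimal horizon is $\min\{d^2/m,\,n^{2\ell}\}$ up to logarithmic factors. Above it, a polynomial-time algorithm is consistent at a fixed sampling mesh, even in regimes where no two recorded nodes are linked. Below it, no estimator improves on guessing, even from a continuous record. We then show that the assumption on the noise cannot be dropped. A graph-dependent perturbation of its covariance, of spectral norm at most $d^{-c}$ for some $c>0$, makes the recorded coordinates indistinguishable from independent Ornstein–Uhlenbeck processes up to time $\exp(d^c)$.

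## 1 Introduction

A panel of time series is often a small part of the system that generates it. The recorded units interact with many unrecorded ones, and two recorded units may be connected only through a chain of hidden intermediaries. Methods that estimate the interaction matrix and then cluster it are designed for a different situation, in which the panel is the whole system.

Norlyk and Veraart (2026) develop such a method in continuous time, building on the stochastic block VAR of Guðmundsson and Brownlees (2021). Their SBOU process solves
$$dY_t=-QY_{t-}\,dt+dL_t,$$
where $Q$ is built from the degree-normalised adjacency matrix of a directed block model with signed weights. They establish consistent community recovery when all $d$ coordinates are recorded. Their mesh shrinks faster than exponentially, and for Brownian noise they suggest a horizon $T\gg d^4\log d$. An advantage they stress is that the method tolerates unknown correlations in the noise. Their application, however, uses 125 of roughly 1,500 locations, and then subsets of 50 and 75. This raises two questions. Does consistency survive when most coordinates are hidden, and at what horizon? Does the tolerance of correlated noise survive with it?

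For fully recorded systems in discrete time, Martin et al. (2026) show that spectral clustering of the sample covariance is consistent once $T$ exceeds $d$ by logarithmic factors. Chevallier and Ost (2024) find the same order, with a nearly matching lower bound, for mean-field binary chains. Much of the work on hidden nodes aims at the edges among the recorded nodes; see the survey of Matta, Santos and Sayed (2020). Santos et al. (2024) give conditions on correlated noise under which those edges remain identifiable. Closest to our question, Wai et al. (2022) analyse spectral community inference from graph signals seen on a subset of nodes. We are not aware of earlier matching upper and lower bounds on the horizon for the problem studied here.

We obtain three results, for Brownian noise and the symmetric block model of Section 2. Let $n=d^\alpha$ be the order of the degrees, and let $m=d^\beta$ randomly chosen coordinates be recorded. Let $\ell$ be the first distance at which a typical recorded node finds many other recorded nodes. The first two results assume identity noise covariance and exclude the values of $(\alpha,\beta)$ at which $\ell$ jumps.

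First, a fixed mesh and a horizon exceeding
$$T_*=\min\{d^2/m,\ n^{2\ell}\}$$
by a logarithmic factor suffice for consistency. Second, when the horizon falls short of $T_*$ by a power of $\log d$, nothing is better than guessing. The horizon is therefore a staircase in $m$, capped by $d^2/m$. Third, a polynomially small change in the noise covariance, chosen with knowledge of the graph, rules out recovery up to a stretched exponential horizon.

Section 2 sets out the model and Section 3 describes the covariance of the recorded coordinates. Sections 4, 5 and 6 contain the three results, and Section 7 concludes. All proofs are in the supplementary material.

## 2 The model, notations and key definitions

### 2.1 Notations

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the spectral, Frobenius and entrywise $\ell_1$ norms, and $\langle\cdot,\cdot\rangle$ for the Frobenius or $L^2$ inner product. We let $\|M\|_\square$ be the maximum of $y^\top My'$ over vectors $y,y'$ with entries $\pm1$. Absolute values of matrices and inequalities between matrices are entrywise. Submatrices are denoted by $M_{SS}$, $M_{S\bullet}$ and $M_{\bullet S}$, and $M^{\top b}=(M^\top)^b$. Entropy and mutual information are $\mathsf H$ and $\mathsf I$.

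Limits are taken as $d\to\infty$, and inequalities are claimed for large $d$. With high probability (w.h.p.) means with probability tending to one. The constants $c,C>0$ depend only on the fixed parameters and may change between lines. We write $a\lesssim b$ for $a\le(\log d)^Cb$.

### 2.2 The partially observed SBOU process

Fix $k\ge2$, $\alpha\in(0,1]$, $\beta\in(0,1)$, $\varrho\in(0,1)$ and $0\le b_{\rm out}<b_{\rm in}<1$. Fix a weight distribution $W$ with $0<|W|\le1$ and $\mu=\mathbb EW\ne0$. Let $d$ be a multiple of $k$, and put $n=d^\alpha$ and $m=\lfloor d^\beta\rfloor$.

**Definition 1.** The labels $z\in\{1,\dots,k\}^d$ are uniform among assignments with equal community sizes. Given $z$, the directed edges $(u,v)$, $u\neq v$, are present independently, with probability $b_{\rm in}n/d$ if $z_u=z_v$ and $b_{\rm out}n/d$ otherwise. Present edges carry independent weights $A_{uv}\sim W$, and all other entries of $A$ vanish. Let $D$ be diagonal with $D_{uu}=\sum_v(|A_{uv}|+|A_{vu}|)$, and set
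$$\Phi=-\varrho D^{-1/2}A^\top D^{-1/2},$$
with $0^{-1/2}=0$. Given $(z,A)$, the process $Y$ is the stationary solution of
$$dY_t=-(I-\Phi)Y_t\,dt+\Sigma^{1/2}d\mathbf W_t, \tag{2.1}$$
where $\mathbf W$ is a standard Brownian motion. Only the subvector $Y^S$ indexed by $S=\{1,\dots,m\}$ is recorded.

**Remark 2.1.** This is the SBOU process of Norlyk and Veraart (2026) with all node parameters equal to $\sqrt{n/d}$. It satisfies their Assumptions 4.1 and 4.2. The time unit is chosen so that their $\psi_1$ equals one, and $\varrho<1$ is their condition $\psi_1>\psi_2$. Since $(z,A)$ is exchangeable, $S$ may equally be viewed as a uniform random subset, independent of $(z,A)$.

The matrix $D^{-1/2}(|A|+|A|^\top)D^{-1/2}$ is symmetric and, on the non-isolated nodes, similar to a stochastic matrix. Hence $\|\Phi\|\le\varrho$ for every graph.

**Definition 2.** The misclassification proportion $\operatorname{err}(\hat z)$ is the minimum of $m^{-1}|\{i\in S:\hat z_i\ne\pi(z_i)\}|$ over permutations $\pi$ of the labels.

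Guessing gives $\operatorname{err}=1-1/k+o_{\mathbb P}(1)$. Distances and neighbours always refer to the undirected graph in which $\{u,v\}$ is an edge if $A_{uv}$ or $A_{vu}$ is non-zero.

**Assumption 2.1.** We have $\Sigma=I$, and $(1-\beta)/\alpha$ is not an integer.

Put
$$\ell=\lceil(1-\beta)/\alpha\rceil,\qquad \gamma=n^{-\ell}+d^{-1},\qquad T_*=\min\{d^2/m,\ n^{2\ell}\}.$$
Under Assumption 2.1,
$$\gamma\le d^{-c}\,m/d,\qquad m/d\le d^{-c}\,n^{-(\ell-1)},\qquad T_*\gamma^2\le4. \tag{2.2}$$

## 3 Auxiliary covariance result

The matrix $\Gamma=2\operatorname{Cov}(Y_0\mid z,A)$ is the unique solution of the Lyapunov equation
$$\Gamma-\tfrac12(\Phi\Gamma+\Gamma\Phi^\top)=\Sigma. \tag{3.1}$$
For $\Sigma=I$, iteration gives
$$\Gamma=\sum_{r\ge0}\Gamma^{(r)},\qquad \Gamma^{(r)}=2^{-r}\sum_{a=0}^r\binom ra\Phi^a\Phi^{\top(r-a)}. \tag{3.2}$$
The term $\Gamma^{(r)}$ is a sum over walks of length $r$, each contributing $O(n^{-r})$ when the degrees are of order $n$. Walks shorter than $\ell$ produce large entries of $\Gamma_{SS}$, but join too few recorded pairs to be useful. Once those entries are removed, the block structure appears.

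Let $\Pi_0$ and $\Pi_1$ be the orthogonal projections with entries $1/d$ and $(k\mathbf 1\{z_u=z_v\}-1)/d$.

**Proposition 3.1.** *Grant Assumption 2.1. Let $\mathcal R=\{\ell,\ell+1,\dots\}$, or let $\mathcal R=\{\ell\}$ and $\ell\alpha<1$. Put $X_{uv}=\Gamma_{uv}\mathbf 1\{\operatorname{dist}(u,v)\in\mathcal R\}$. There are deterministic $\vartheta_0,\vartheta_1$, converging to non-zero limits of the same sign, such that*
$$\|(X-\vartheta_0\Pi_0-\vartheta_1\Pi_1)_{SS}\|_\square=o_{\mathbb P}(m^2/d).$$

*Proof.* See Section B. ∎

## 4 Community detection algorithm: Methodology and consistency

### 4.1 Methodology

The distances in Proposition 3.1 are unknown, so we use the sizes of the sample covariances in their place. An upper threshold removes the few large entries. In sparse graphs, a lower threshold also removes the many entries that consist mostly of sampling error.

**Algorithm 1.**

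**Input:** $Y^S_{j\Delta}$ for $0\le j<N_T=\lfloor T/\Delta\rfloor+1$, the numbers $k$ and $d$, and a threshold $t_-\ge0$.

1. Compute $\hat\Gamma=2N_T^{-1}\sum_jY^S_{j\Delta}(Y^S_{j\Delta})^\top$.
2. Set $\hat X_{ij}=\hat\Gamma_{ij}$ if $i\ne j$ and $t_-\le|\hat\Gamma_{ij}|\le m/d$, and $\hat X_{ij}=0$ otherwise. Let $\hat x$ be the average entry of $\hat X$. If $\hat x=0$, return any labelling.
3. Let $\hat U$ maximise $\langle\hat X/\hat x-\mathbf 1\mathbf 1^\top,U\rangle$ over positive semidefinite matrices with entries in $[0,1]$.
4. Choose $k$ rows of $\hat U$ as centres, minimising the total $\ell_1$ distance from the rows to their nearest centres.

**Output:** The assignment $\hat z$ of rows to centres.

**Remark 4.1.** Step 3 and its analysis follow Guédon and Vershynin (2016). It only needs to be solved to additive accuracy $o(m^2)$, so the algorithm runs in polynomial time. Matrices supported on pairs at a given distance were used for observed graphs by Stephan and Massoulié (2019).

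### 4.2 Theory

**Theorem 4.1.** *Grant Assumption 2.1 and fix $\Delta>0$. Algorithm 1 satisfies $\operatorname{err}(\hat z)\to0$ in probability in each of the following cases.*

*(i) $Tm/d^2\to\infty$ and $t_-=0$.*

*(ii) $\ell\alpha<1$, $T/(n^{2\ell}\log d)\to\infty$, and $t_-=\varepsilon_dn^{-\ell}$ with $\varepsilon_d=\max\{(n^{2\ell}\log d/T)^{1/4},\,1/\log d\}$.*

*In particular, one of the two cases applies whenever $T\ge T_*\log^2d$.*

*Proof.* See Section B. ∎

**Remark 4.2.** If $\alpha+2\beta<1$, then w.h.p. no two recorded nodes are linked. The submatrix of the drift indexed by $S$ is then the identity, so even a perfect estimate of it says nothing about the communities. Theorem 4.1 still applies.

## 5 A matching lower bound on the time horizon

The law of $Y^S$ is a mixture over the whole hidden graph, and the data can reveal a good deal about that graph well before time $T_*$. For large $\ell$, the autocovariance of a single coordinate measures several statistics of its hidden neighbourhood with high precision. A direct comparison with identically distributed, independent processes therefore fails. We give this information to the statistician, show that it is useless, and then bound what is left.

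Choose $R=O(\log d)$ with $\sum_{a+b>R}\varrho^{a+b}\le1/d$, and put
$$f_{uv}=\big((\Phi^a\Phi^{\top b})_{uv}\big)_{1\le a+b\le R}.$$
Let $\omega$ be uniform on $[0,1]$ and independent of everything else. Let $F_{uv}=(F_{uv}^{ab})$ be $f_{uv}$ rounded down coordinatewise to the lattice $\delta(\omega+\mathbb Z)$, where $\delta=\gamma(\log d)^{C_1}$. Given $\omega$, the logarithm of the number of possible values of $F_{uv}$ is $\lesssim1$. We call $F_{ii}$ the *profile* of node $i$. It is a rounded description of the law of the $i$th coordinate.

**Proposition 5.1.** *Grant Assumption 2.1. If $C_1$ is large enough, then $\mathsf I(z_S;(F_{ii})_{i\in S}\mid\omega)=o(m)$.*

*Proof.* See Section C.1. ∎

Fix such a $C_1$. Let $\mathcal N=\{(i,j)\in S^2:\operatorname{dist}(i,j)<\ell\}$, and let $\mathcal E$ be the high-probability event of Lemma A.3. The side information $\Xi$ consists of the profiles of $S$, the indicator of $\mathcal E$ and, on $\mathcal E$, the set $\mathcal N$ together with $(F_{ij})_{(i,j)\in\mathcal N}$. Write $\mathcal Y_T=(Y^S_t)_{0\le t\le T}$.

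**Proposition 5.2.** *Grant Assumption 2.1. There is $C_0$ such that $\mathsf I(z_S;\mathcal Y_T\mid\Xi,\omega)=o(m)$ whenever $T\le T_*/(\log d)^{C_0}$.*

*Proof.* See Section C.2. ∎

**Theorem 5.1.** *Grant Assumption 2.1 and let $T\le T_*/(\log d)^{C_0}$. Then $\mathsf I(z_S;\mathcal Y_T)=o(m)$. For every $\varepsilon>0$ and every estimator $\hat z$ based on $\mathcal Y_T$ and the model parameters,*
$$\mathbb P\big(\operatorname{err}(\hat z)\le1-1/k-\varepsilon\big)\to0.$$

*Proof.* See Section C.3. ∎

**Remark 5.1.** For $\alpha=1/5$, Theorems 4.1 and 5.1 give the following horizons, up to logarithmic factors.

| $\beta$ | $(0,\frac15)$ | $(\frac15,\frac25)$ | $(\frac25,\frac35)$ | $(\frac35,\frac45)$ | $(\frac45,1)$ |
|---|---|---|---|---|---|
| $T_*$ | $d^{2-\beta}$ | $d^{8/5}$ | $d^{6/5}$ | $d^{4/5}$ | $d^{2/5}$ |

Within a flat step, recording polynomially more coordinates does not change the exponent.

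**Remark 5.2.** The horizon is not monotone in the density. For $\beta=1/2$, its exponents at $\alpha=0.3$, $0.45$ and $0.55$ are $1.2$, $1.5$ and $1.1$. A higher degree weakens each edge through the normalisation, but it can also shorten the hidden paths that are needed.

## 6 Correlated noise

With all coordinates recorded, Norlyk and Veraart (2026) estimate the drift without knowing $\Sigma$. Our last result shows that no method retains this robustness at a polynomial horizon when only $d^\beta$ coordinates are recorded. Assumption 2.1 is not imposed.

**Theorem 6.1.** *For every $\eta>0$ there is $c>0$ with the following property. Let $\Phi_*$ be any deterministic $m\times m$ matrix with $\|\Phi_*\|\le d^{-\eta}n^{-1/2}$. There is a covariance matrix $\Sigma$, depending on $(z,A)$, $S$ and $\Phi_*$, such that:*

*(i) $\|\Sigma-I\|\le d^{-c}$ and $\Sigma_{SS}=I$.*

*(ii) W.h.p., for $T=\exp(d^c)$, the law of $\mathcal Y_T$ given $(z,A)$ is within total variation distance $\exp(-d^c)$ of that of the stationary $m$-dimensional Ornstein–Uhlenbeck process with drift matrix $I-\Phi_*$ and identity noise covariance.*

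*In particular, for the $\Sigma$ corresponding to $\Phi_*=0$ and $T\le\exp(d^c)$, every estimator based on $\mathcal Y_T$ has $\operatorname{err}(\hat z)\ge1-1/k-o_{\mathbb P}(1)$.*

*Proof.* See Section D. ∎

**Remark 6.1.** By (i), the shocks to the recorded coordinates remain exactly independent. The matrix $\Phi_*$ may be the network effect of a weakly coupled $m$-dimensional SBOU process with any partition. The recorded panel can thus imitate a closed system with unrelated communities.

## 7 Conclusion

For the symmetric Gaussian SBOU model with polynomial degrees and identity noise covariance, community recovery needs neither infill sampling nor a positive fraction of the coordinates. Away from the jumps of $\ell$, the horizon it needs is $\min\{d^2/m,n^{2\ell}\}$, up to logarithmic factors. Robustness to arbitrary noise correlations does not extend to this setting.

We have not determined the logarithmic factors or the behaviour at the jumps, and we do not treat subpolynomial degrees, noise with jumps or non-random choices of $S$. The perturbation in Theorem 6.1 uses the realised graph. The optimal horizon when $\Sigma$ is unknown but chosen without that knowledge is not settled here.

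# Supplementary material

Symbols introduced inside a proof are local to it. Assumption 2.1 is in force in Lemma A.2(a)–(c), Lemma A.3 and Sections B and C.

## A Helpful lemmas

### A.1 The covariance of the sample

Throughout, $\tau=1+T/2$.

**Lemma A.1.** *Fix a finite grid in $[0,T]$. There are an invertible linear transformation of the time index and matrices $K_{ab}$, $a,b\ge0$, depending only on the grid, with the following properties.*

*We have $K_{00}=I$, $K_{ab}^\top=K_{ba}$ and $\|K_{ab}\|\le1$, and $\|K_{ab}\|_F^2\le\tau$ for $a+b\ge1$. For any stationary solution of (2.1) with $\|\Phi\|<1$, in any dimension, the transformed sample has covariance*
$$\sum_{a,b\ge0}\Phi^a\Sigma\Phi^{\top b}\otimes K_{ab}. \tag{A.1}$$
*This matrix also equals*
$$\Gamma\otimes I+\mathbf M+\mathbf M^\top,\qquad \mathbf M=\sum_{a\ge1}\Phi^a\Gamma\otimes\big(K_{a0}-\tfrac12K_{a-1,0}\big). \tag{A.2}$$

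*Proof.* On $L^2(\mathbb R)$ let $(Jf)(s)=\int_s^\infty e^{-(r-s)}f(r)\,dr$. Its Fourier multiplier shows that $\|J\|\le1$ and $J+J^*=2J^*J$. Let $\varphi_t(s)=e^{-(t-s)}\mathbf 1\{s\le t\}$. Then $J^a\varphi_t(s)=\varphi_t(s)(t-s)^a/a!$, so
$$Y_t=\sum_{a\ge0}\Phi^a\Sigma^{1/2}\int J^a\varphi_t(s)\,d\mathbf W_s.$$
Take the linear transformation that turns the $\varphi_t$, for $t$ in the grid, into an orthonormal family $(\tilde\varphi_j)$. This gives (A.1) with $(K_{ab})_{jj'}=\langle J^a\tilde\varphi_j,J^b\tilde\varphi_{j'}\rangle$.

The $\tilde\varphi_j$ lie in $\mathbb R\varphi_0\oplus L^2[0,T]$, and the restriction of $J$ to $L^2[0,T]$ has squared Hilbert–Schmidt norm $T/2$. For $a\ge1$, Bessel's inequality therefore gives $\|K_{ab}\|_F^2\le\sum_j\|J\tilde\varphi_j\|^2\le\tau$. The case $b\ge1$ follows by transposition.

Finally, $K_{ab}=\frac12(K_{a-1,b}+K_{a,b-1})$ for $a,b\ge1$. When (3.1) is substituted into (A.1), the coefficient of $\Phi^a\Gamma\Phi^{\top b}$ thus vanishes for $a,b\ge1$. The remaining terms give (A.2). ∎

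### A.2 Walks in the graph

Let $\bar D=\mathbb ED_{uu}$, which is of order $n$. Let $\bar A_{uv}$ equal $\mu b_{\rm in}n/d$ if $z_u=z_v$ and $\mu b_{\rm out}n/d$ otherwise. Put
$$\bar\Phi=-\varrho\bar A/\bar D,\qquad P=(|A|+|A|^\top)/\bar D,\qquad H=\sum_{a,b\ge0}|\Phi^a\Phi^{\top b}|.$$
Fix $x\in(\varrho,1)$ and let $g=\sum_{r\ge0}x^rP^r$, viewed as a weighted sum over walks. Let $h\le g$ be the same sum restricted to self-avoiding paths.

Call the graph *regular* if the following hold.

- **(R1)** Every node has at most $3n$ neighbours and $|D_{uu}/\bar D-1|\le n^{-1/2}\log d$.
- **(R2)** If $0\le j\le\ell$ and $\operatorname{dist}(u,w)\ge j$, then $w$ has at most $(1+n^{j+1}/d)\log^2d$ neighbours at distance exactly $j$ from $u$.
- **(R3)** $\|\Phi-\bar\Phi\|\le n^{-1/2}\log^2d$.

**Lemma A.2.** *The graph is regular with probability $1-O(d^{-10})$. Let $0\le j\le\ell$, or let $j=\ell+1$ and $\ell\alpha<1$. Uniformly over regular graphs and nodes:*

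*(a) the row sums of $g$ are at most $C$, $H\le H^2\le Ch$, and $H_{uu}=1+O(1/n)$;*

*(b) $g_{uv}\lesssim n^{-j}+1/d$ if $\operatorname{dist}(u,v)\ge j$;*

*(c) $\sum_{r\ge j}\sum_{v:\operatorname{dist}(u,v)<j}x^r(P^r)_{uv}=o(1)$.*

*Proof.* Condition on $z$. Bernstein's inequality gives (R1).

For (R2), reveal the pairs having an endpoint at distance less than $j$ from $u$. This determines the sphere of radius $j$ and leaves all pairs of nodes at distance at least $j$ unexamined. If the sphere has at most $(3n)^j$ nodes, the count in (R2) is dominated by a binomial variable of mean $O(n^{j+1}/d)$. Chernoff's inequality and a union bound apply.

The matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) gives
$$\mathbb P\big(\|A-\mathbb E[A\mid z]\|>t\big)\le2d\exp\big(-t^2/(2n+4t/3)\big).$$
Take $t=\sqrt n\log d$. Since $\|\bar A\|\le n$ and $\|\bar A-\mathbb E[A\mid z]\|\le1$, (R3) follows using (R1).

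(a) The entries of $P$ are $O(1/n)$ and its row sums are $1+o(1)$. This bounds the row sums of $g$ and gives $g_{uu}=1+O(1/n)$. Choose $\varrho<y<y'<x$. By (R1), $|\Phi|+|\Phi|^\top\le yP$, so $I\le H\le g$ and
$$H\le H^2\le\sum_r(r+1)y^rP^r\le C\sum_r(y')^rP^r.$$
Every walk is a self-avoiding path with a closed walk inserted at each of its nodes. The closed walks at a node have total weight $1+O(1/n)$. Hence the last sum is at most $2h$.

(b) By (R2), the total $P$-weight of the steps from a node at distance at least $i$ from $u$ into the sphere of radius $i$ is at most some $q_i\lesssim1/n+n^i/d$. Let $M_i$ be the maximum of $g_{vu}$ over $\operatorname{dist}(u,v)\ge i$. A walk from distance at least $i+1$ to $u$ must step from sphere $i+1$ to sphere $i$. So $M_{i+1}\le Cq_iM_i$. As $n^{j-1}\le d$, we have $q_i\lesssim1/n$ for $i\le j-2$. Multiplying the bounds gives (b).

(c) A walk from $u$ of length $r\ge j$ that ends at distance less than $j$ must at some point step into a sphere of radius $i<j$ from distance at least $i$. The sum in (c) is therefore at most
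$$\sum_rrx^r(1+o(1))^r\sum_{i<j}q_i,$$
which is $o(1)$ because $n^{j-1}/d\le d^{-c}$. ∎

**Lemma A.3.** *There is an event $\mathcal E$, determined by $(z,A)$ and holding w.h.p., on which the graph is regular and:*

- **(S1)** *$\sum_{i\in S:\operatorname{dist}(u,i)\ge j}g_{ui}\lesssim n^{-j}+m/d$ for all $u$ and $0\le j\le\ell$;*
- **(S2)** *every ball of radius $\ell-1$ contains at most $\log^2d$ nodes of $S$;*
- **(S3)** *$\mathcal N$ contains at most $md^{-c}$ off-diagonal pairs.*

*Proof.* Fix a regular graph and regard $S$ as a uniform random subset. Chernoff bounds remain valid for sampling without replacement (Hoeffding, 1963, Theorem 4). The sum in (S1) has mean $O(m/d)$, and its terms are bounded by Lemma A.2(b). The count in (S2) has mean $O(mn^{\ell-1}/d)=o(1)$. A union bound over $u$ gives (S1) and (S2). The count in (S3) has mean $O(m^2n^{\ell-1}/d)$, so Markov's inequality and (2.2) apply. ∎

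### A.3 Adaptive resampling

Let $\xi=(\xi_e)$ be a finite family of independent random vectors. They are revealed one at a time, each index being chosen as a function of the values already seen. Just before $\xi_e$ is revealed, a set $r(e)$ of at most $\kappa$ *readers* is chosen from a fixed finite set, also as a function of the values already seen. Here $\kappa\ge1$.

For each reader $i$, let $\xi^i_e=\xi_e$ if $i\in r(e)$. Otherwise let $\xi^i_e$ be a fresh copy of $\xi_e$, drawn independently for each $(i,e)$. Let $\xi^{-e}$ be $\xi$ with its $e$th component set to zero.

Part (ii) below is an adaptive form of the inequality of Finner (1992). Part (iii) uses the hybrid argument of O'Donnell et al. (2005).

**Lemma A.4.** *(i) Each $\xi^i$ has the law of $\xi$.*

*(ii) For bounded $G_i\ge0$, we have $\mathbb E\prod_iG_i(\xi^i)^{1/\kappa}\le\prod_i(\mathbb EG_i(\xi))^{1/\kappa}$.*

*(iii) For bounded vector-valued $f$,*
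$$\mathbb E\|f(\xi)-f(\xi^i)\|_1\le2\sum_e\mathbb E\big[\mathbf 1\{i\notin r(e)\}\,\|f(\xi)-f(\xi^{-e})\|_1\big].$$

*Proof.* Let $e_t$ be the $t$th index. Let $\mathcal F_t$ be generated by the values of $\xi$ and of all the $\xi^i$ at $e_1,\dots,e_t$. Given $\mathcal F_{t-1}$, the index $e_t$ is known and $\xi^i_{e_t}$ has its original law. By backward induction, the unrevealed components of $\xi^i$ have their original product law given $\mathcal F_t$. This proves (i).

For (ii), let $M^i_t=\mathbb E[G_i(\xi^i)\mid\mathcal F_t]$. Given $\mathcal F_{t-1}$, it is a function of $\xi^i_{e_t}$ with mean $M^i_{t-1}$. At most $\kappa$ of these variables depend on $\xi_{e_t}$. The others are conditionally independent of those and of each other. By the inequalities of Hölder and Jensen, $\prod_i(M^i_t)^{1/\kappa}$ is a supermartingale, which gives (ii).

For (iii), let $\zeta^t$ agree with $\xi$ at $e_1,\dots,e_t$ and with $\xi^i$ elsewhere. The families $\zeta^{t-1}$ and $\zeta^t$ differ only at $e_t$, and only if $i\notin r(e_t)$. Given $\mathcal F_{t-1}$, each has the same law as $\xi$. Compare both with the family obtained by setting their $e_t$th component to zero, and sum over $t$. ∎

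## B Proofs: Consistency

*Proof of Proposition 3.1.* Direct calculation gives $\bar\Phi=\lambda_0\Pi_0+\lambda_1\Pi_1$, where
$$\lambda_0\to-\frac{\varrho\mu}{2\mathbb E|W|},\qquad \lambda_1=\lambda_0\,\frac{b_{\rm in}-b_{\rm out}}{b_{\rm in}+(k-1)b_{\rm out}}.$$
Let $\vartheta_s=\sum_{r\in\mathcal R}\lambda_s^r$, which is $\lambda_s^\ell/(1-\lambda_s)$ or $\lambda_s^\ell$. The limits are non-zero and have the same sign. Put $\bar X=\sum_{r\in\mathcal R}\bar\Phi^r=\vartheta_0\Pi_0+\vartheta_1\Pi_1$.

Fix a regular graph. We have $|\Gamma^{(r)}|\le x^rP^r$, and $\Gamma^{(r)}_{uv}=0$ if $\operatorname{dist}(u,v)>r$. Apply Lemma A.2(c) with $j=\ell$, and also with $j=\ell+1$ when $\mathcal R=\{\ell\}$. This gives
$$\Big\|X-\sum_{r\in\mathcal R}\Gamma^{(r)}\Big\|_1=o(d).$$
Moreover,
$$\|\Gamma^{(r)}-\bar\Phi^r\|\le rx^{r-1}\|\Phi-\bar\Phi\|. \tag{B.1}$$
With (R3), it follows that $M=X-\bar X$ satisfies $\|M\|_\square=o(d)$. Its diagonal entries are $O(1/d)$. By Lemma A.2, its entries are $\lesssim\gamma$ in absolute value and its absolute column sums are bounded. Each column therefore has Euclidean norm $\lesssim\sqrt\gamma$.

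Let $S^+$ contain each index independently with probability $p$. Rudelson and Vershynin (2007, Theorem 1.5) show that, for symmetric $M$,
$$\mathbb E\|M_{S^+S^+}\|_\square\le C\Big(p^2\|M\|_\square+p\sum_u|M_{uu}|+p^{3/2}\sum_u\|M_{\bullet u}\|\Big).$$
(They use the cut norm, which is within a factor four of $\|\cdot\|_\square$.) Take $p=2m/d$. The first two terms are $o(m^2/d)$. The third is $\lesssim(m^2/d)\sqrt{\gamma d/m}$, which is $o(m^2/d)$ by (2.2). A uniform $m$-subset can be coupled to lie in $S^+$ w.h.p., and passing to a submatrix does not increase $\|\cdot\|_\square$. ∎

*Proof of Theorem 4.1.* Condition on the graph. Since $\|e^{-t(I-\Phi)}\|\le e^{-(1-\varrho)t}$, for every unit vector $y$ the Gaussian vector $(y^\top Y^S_{j\Delta})_j$ has a covariance matrix of bounded spectral norm. Bernstein's inequality for weighted chi-squared sums gives
$$\mathbb P\big(|y^\top(\hat\Gamma-\Gamma_{SS})y|>t\big)\le2\exp(-cT\min\{t,t^2\}).$$
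By polarisation and union bounds, w.h.p.
$$\max_{i,j\in S}|\hat\Gamma_{ij}-\Gamma_{ij}|\le C\sqrt{\log d/T}=o(m/d),$$
and in case (i) also
$$\|\hat\Gamma-\Gamma_{SS}\|_\square\le Cm\sqrt{m/T}=o(m^2/d).$$

Work on $\mathcal E$. Define $X$ with $\mathcal R=\{\ell,\ell+1,\dots\}$ in case (i) and $\mathcal R=\{\ell\}$ in case (ii). On $\mathcal N$, the matrix $X$ vanishes, and by (S3) the entries of $\hat X$ have total absolute value $o(m^2/d)$. Off $\mathcal N$ we have $|\Gamma_{ij}|\lesssim\gamma$, so the upper threshold is inactive.

In case (i), it follows that $\hat X-X_{SS}$ and $\hat\Gamma-\Gamma_{SS}$ agree off $\mathcal N$ and differ by $o(m^2/d)$ in $\|\cdot\|_1$.

In case (ii), the entrywise sampling error is $o(t_-)$. By Lemma A.2(b), so is $\Gamma_{ij}$ for pairs at distance greater than $\ell$. Hence $\hat X_{ij}=0=X_{ij}$ for those pairs. There are $O_{\mathbb P}(m^2n^\ell/d)$ pairs at distance $\ell$, and each has $|\hat X_{ij}-X_{ij}|\le2t_-=o(n^{-\ell})$.

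In both cases, Proposition 3.1 now gives
$$\|\hat X-(\vartheta_0\Pi_0+\vartheta_1\Pi_1)_{SS}\|_\square=o_{\mathbb P}(m^2/d).$$
Each community has $(1+o_{\mathbb P}(1))m/k$ nodes in $S$, so $\hat x=(\vartheta_0+o_{\mathbb P}(1))/d$. With $U^*_{ij}=\mathbf 1\{z_i=z_j\}$, we obtain
$$\Big\|\hat X/\hat x-\mathbf 1\mathbf 1^\top-\frac{\vartheta_1}{\vartheta_0}(kU^*-\mathbf 1\mathbf 1^\top)\Big\|_\square=o_{\mathbb P}(m^2).$$
The matrix $U^*$ is feasible in Step 3. Every feasible $U$ satisfies $\langle kU^*-\mathbf 1\mathbf 1^\top,U^*-U\rangle\ge\|U^*-U\|_1$. By Grothendieck's inequality it also satisfies $|\langle M,U\rangle|\le2\|M\|_\square$ for all $M$. Since $\vartheta_1/\vartheta_0$ has a positive limit, the optimality of $\hat U$ yields $\|\hat U-U^*\|_1=o_{\mathbb P}(m^2)$.

In Step 4, one could take from each community the row of $\hat U$ closest to its row in $U^*$. This costs at most $2\|\hat U-U^*\|_1$. So for all but $o_{\mathbb P}(m)$ indices $i$, the optimal centre assigned to $i$ is within $\ell_1$ distance $m/(2k)$ of $U^*_{i\bullet}$. Distinct rows of $U^*$ are at distance $(2+o_{\mathbb P}(1))m/k$, so no centre serves such indices from two communities. As there are $k$ centres and $k$ communities, these indices are correctly classified. ∎

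## C Proofs: Lower bound

### C.1 The profiles

*Proof of Proposition 5.1.* Fix a set $S'$ of $m'=\lfloor d/(2n^{\ell-1})\rfloor$ nodes disjoint from $S$. By (2.2), $m'\ge d^cm$.

*Step 1: resampling.* Given $z$, apply Section A.3 to $\xi_e=(A_{uv},A_{vu})$, indexed by the pairs $e=\{u,v\}$. Let $\operatorname{dist}(i,e)$ be the distance from $i$ to the nearer endpoint, and call $\min_{i\in S'}\operatorname{dist}(i,e)$ the level of $e$. Reveal the pairs of levels $0,1,\dots,\ell-1$ in turn, and then the rest.

For $e$ of level less than $\ell$, let $r(e)$ consist of all $i\in S'$ that attain the minimum, provided there are at most $\kappa=2\log^2d$ of them. In every other case let $r(e)=\emptyset$.

This rule is admissible. A path of length at most $j$ from $S'$ uses only pairs of level less than $j$. Those pairs therefore determine the pairs of level $j$ and their readers.

In a regular graph, a ball of radius $\ell-1$ contains $O(1)$ nodes of $S'$ on average. As in Lemma A.3, outside an event of probability $O(d^{-10})$ the graph is regular and the cap $\kappa$ is never exceeded.

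*Step 2: resampling preserves most profiles.* Delete an edge $e=\{u,v\}$ from a regular graph, and let $\Phi'$ be the new network matrix. Only two degrees change, each by at most 2. Let $\mathbf 1_e$ be the indicator vector of $\{u,v\}$ and $I_e=\operatorname{diag}(\mathbf 1_e)$. Then
$$|\Phi-\Phi'|+|\Phi-\Phi'|^\top\le M:=\frac Cn\big(\mathbf 1_e\mathbf 1_e^\top+I_eP+PI_e\big).$$
Both $|\Phi|+|\Phi|^\top$ and $|\Phi'|+|\Phi'|^\top$ are at most $xP$. Telescoping each product and using $Pg\le g/x$ gives
$$\|f_{ii}(\xi)-f_{ii}(\xi^{-e})\|_1\le(gMg)_{ii}\le\frac Cn\,(g_{iu}^2+g_{iv}^2).$$

We sum this over the edges not read by a given $i\in S'$, and take expectations over $(z,A)$. By exchangeability, the other nodes of $S'$ may be regarded as uniformly placed.

- Edges with $\operatorname{dist}(i,e)\ge\ell$ contribute at most $C\sum_{u:\operatorname{dist}(i,u)\ge\ell}g_{iu}^2\lesssim\gamma$.
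- For $s<\ell$, there are at most $(3n)^{s+1}$ edges with $\operatorname{dist}(i,e)=s$, each contributing $\lesssim n^{-2s-1}$. Unless the cap is exceeded, such an edge is unread only if another node of $S'$ lies within distance $s-1$ of it. This has probability $O(m'n^{s-1}/d)=O(n^{s-\ell})$. The expected contribution is $\lesssim n^{-\ell}$.

The exceptional event contributes $O(d^{-8})$, since $\|f_{ii}\|_1\le(1-\varrho)^{-2}$ for every graph. Lemma A.4(iii) gives
$$\mathbb E\|f_{ii}(\xi)-f_{ii}(\xi^i)\|_1\lesssim\gamma.$$
Choose $C_1$ so that this expectation is $o(\delta)$. Let $\tilde F_i$ be the profile of $i$ computed from $\xi^i$ with the same $\omega$. The randomly shifted lattice separates two numbers at distance $t$ with probability at most $t/\delta$. Thus $\mathbb P(\tilde F_i\ne F_{ii})=o(1)$, uniformly in $i\in S'$.

*Step 3: predicting one label.* Let $\Upsilon=(z_j,F_{jj})_{2\le j\le m}$. Let $\phi(F_{11},\Upsilon,\omega)$ be the Bayes predictor of $z_1$, with success probability $p_*$. By exchangeability, node 1 can be replaced by any $i\in S'$. Hence
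$$p_*\le o(1)+\frac1{m'}\,\mathbb E\max_\upsilon\sum_{i\in S'}\chi_i(\upsilon),\qquad \chi_i(\upsilon)=\mathbf 1\{\phi(\tilde F_i,\upsilon,\omega)=z_i\}.$$
The maximum is over the possible values of $\Upsilon$ given $\omega$. There are at most $e^L$ of them, with $L\lesssim m$.

Condition on $(z,\omega)$. By Lemma A.4(i) and the symmetry of the block model, all the $\tilde F_i$ have the same law. So $\sum_i\mathbb E\chi_i(\upsilon)$ is at most the largest community size in $S'$, whose mean over $z$ is $(1+o(1))m'/k$. Lemma A.4(ii) and Hoeffding's lemma give, for $\lambda>0$,
$$\mathbb E\exp\Big(\lambda\sum_{i\in S'}\big(\chi_i(\upsilon)-\mathbb E\chi_i(\upsilon)\big)\Big)\le\exp(\kappa m'\lambda^2/8).$$
The expected maximum of the centred sums is therefore at most $\sqrt{\kappa m'L/2}=o(m')$. We conclude that $p_*\le1/k+o(1)$.

By Jensen's inequality, $\mathsf H(z_1\mid F_{11},\Upsilon,\omega)\ge-\log p_*\ge\log k-o(1)$. The chain rule and exchangeability give $\mathsf H(z_S\mid(F_{ii})_{i\in S},\omega)\ge m\log k-o(m)$. Since $\mathsf H(z_S)\le m\log k$, the proposition follows. ∎

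### C.2 The remaining dependence

**Lemma C.1.** *There is $C_2$ such that, for every deterministic $\mathcal N_0\subseteq S^2$ and every deterministic $m\times m$ matrix $V$ with $0\le V_{ij}\le n^\ell/(\log d)^{C_2}$,*
$$\mathbb E\Big[\exp\Big(\sum_{(i,j)\in S^2\setminus\mathcal N_0}V_{ij}h_{ij}\Big)\mathbf 1_{\mathcal E\cap\{\mathcal N=\mathcal N_0\}}\Big]\le\exp(C\|V\|_1/d).$$

*Proof.* We may assume that $\mathcal N_0$ contains the diagonal. Condition on $z$ and reveal the pairs in a fixed order. Let $h^t$ be the part of $h$ coming from paths that use only the first $t$ pairs, so that $h^0=I$. Let $B_t$ indicate that the $t$th pair $\{u,v\}$ is an edge. At step $t$, the sum $\sum_{(i,j)\notin\mathcal N_0}V_{ij}h^t_{ij}$ increases by at most $B_ty_t$, where
$$y_t=\frac Cn\sum_{(i,j)\notin\mathcal N_0}V_{ij}\big(h^{t-1}_{iu}h^{t-1}_{vj}+h^{t-1}_{iv}h^{t-1}_{uj}\big).$$
The variable $y_t$ is known before step $t$, and $B_t$ has conditional mean at most $2n/d$. Since $e^y\le1+2y$ on $[0,1]$,
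$$\mathbb E\exp\Big(\sum_t(B_t-4n/d)\min\{y_t,1\}\Big)\le1. \tag{C.1}$$

Now work on $\mathcal E\cap\{\mathcal N=\mathcal N_0\}$. As $h^{t-1}\le g$ and $g$ has bounded row sums, $\sum_ty_t\le C\|V\|_1/n$.

If $\{u,v\}$ is an edge and $(i,j)\notin\mathcal N$, there is $s\in\{0,\dots,\ell-1\}$ with $\operatorname{dist}(i,u)\ge s$ and $\operatorname{dist}(v,j)\ge\ell-1-s$. By (S1) and (2.2), every edge therefore has
$$y_t\lesssim\frac{\max V}n\sum_{s=0}^{\ell-1}n^{-s}n^{-(\ell-1-s)}=\ell n^{-\ell}\max V.$$
For large $C_2$, this gives $y_t\le1$ whenever $B_t=1$. The exponent in the lemma thus exceeds the exponent in (C.1) by at most $(4n/d)\sum_ty_t\le C\|V\|_1/d$. ∎

*Proof of Proposition 5.2.* We use the truncated second-moment method, as in Ingster and Suslina (2003), with a reference law that depends on $\Xi$. All bounds are uniform over $\omega$ and over finite grids. They pass to $\mathcal Y_T$ along increasing dense grids, because the paths are continuous. Fix $\omega$ and a grid. The event $\mathcal E^c$ contributes at most $\mathbb P(\mathcal E^c)\,m\log k=o(m)$, so we work on $\mathcal E$.

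*Step 1: the reference law.* By (A.1), the transformed data have a centred Gaussian density $p$ with covariance $\mathbf C$, whose blocks are
$$\mathbf C_{ij}=\sum_{a,b}(\Phi^a\Phi^{\top b})_{ij}K_{ab},\qquad i,j\in S.$$
Define the symmetric matrix $\mathbf C_0$, a function of $\Xi$, by
$$(\mathbf C_0)_{ij}=\mathbf 1\{i=j\}I+\mathbf 1\{(i,j)\in\mathcal N\}\sum_{1\le a+b\le R}F^{ab}_{ij}K_{ab}.$$
Let $E_{ij}=H_{ij}$ off $\mathcal N$ and $E_{ij}=(R+1)^2\delta+1/d$ on $\mathcal N$. The blocks of $\mathbf E=\mathbf C-\mathbf C_0$ satisfy
$$\|\mathbf E_{ij}\|\le E_{ij},\qquad\|\mathbf E_{ij}\|_F\le\sqrt\tau E_{ij}.$$
Lemma A.2, (S1) and (S2) give
$$\max E\lesssim\gamma,\qquad\max_i\sum_jE_{ij}\lesssim m/d. \tag{C.2}$$
In particular, $\|\mathbf E\|=o(1)$.

By Lemma A.2(a) and (S1) with $j=1$, we have $\max_i\sum_j\|(\mathbf C-I)_{ij}\|=o(1)$. By (C.2), the same holds for $\mathbf C_0-I$. Thus $\mathbf C_0$ is the covariance of a centred Gaussian density $p_0$. A Neumann series shows that the symmetric matrix $\rho_{ij}=\|(\mathbf C_0^{-1})_{ij}\|$ has row sums at most 2.

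*Step 2: two graphs.* Take a second graph with the same value of $\Xi$, and mark its quantities with primes. Gaussian integration gives
$$\int\frac{pp'}{p_0}=\det(I-\mathbf B)^{-1/2},\qquad\mathbf B=\mathbf C_0^{-1}\mathbf E\,\mathbf C_0^{-1}\mathbf E'.$$
We have $\|\mathbf B\|=o(1)$, and $|\operatorname{Tr}\mathbf B^r|\le\|\mathbf B\|_F^2\|\mathbf B\|^{r-2}$ for $r\ge2$. Expanding the logarithm and then the block products gives
$$\log\int\frac{pp'}{p_0}\le|\operatorname{Tr}\mathbf B|+\|\mathbf B\|_F^2\le\tau\langle E,\rho E'\rho\rangle+4\tau\|E\rho E'\|_F^2\le\langle E+E^2,V\rangle,$$
where $V=4\tau\rho(E'+(E')^2)\rho$. By (C.2),
$$\max V\lesssim\tau\gamma,\qquad\|V\|_1\lesssim\tau m^2/d. \tag{C.3}$$

Let $E_o$ be $E$ with its entries on $\mathcal N$ set to zero. Since $|\mathcal N|\le2m$, (C.2) shows that $E+E^2$ and $E_o+E_o^2$ differ by $\lesssim m\gamma$ in $\|\cdot\|_1$. The entries of $E_o+E_o^2$ on $\mathcal N$ also sum to $\lesssim m\gamma$. Off $\mathcal N$ they are at most those of $H+H^2\le Ch$. Therefore
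$$\log\int\frac{pp'}{p_0}\le Z+\tau m\gamma^2(\log d)^C,\qquad Z=C\sum_{(i,j)\notin\mathcal N}V_{ij}h_{ij}. \tag{C.4}$$

*Step 3: averaging.* The entropy of $(z_S,\Xi)$ is $\lesssim m$. Choose a power $q\ge1$ of $\log d$ such that this entropy is $o(qm)$. Let $\mathcal A\subseteq\mathcal E$ be an event of positive probability that specifies the value of $(z_S,\Xi)$.

Fix the second graph in $\mathcal A$, which fixes $V$. By (2.2) and (C.3), Lemma C.1 applies to $CqV$ if $C_0$ is large enough. Jensen's inequality then gives
$$\mathbb E[e^Z\mid\mathcal A]\le\Big(\frac{\mathbb E[e^{qZ}\mathbf 1_{\mathcal A}]}{\mathbb P(\mathcal A)}\Big)^{1/q}\le\mathbb P(\mathcal A)^{-1/q}\exp(C\|V\|_1/d).$$
The data have conditional density $p_{\mathcal A}=\mathbb E[p\mid\mathcal A]$. Averaging the exponential of (C.4) over two independent graphs drawn given $\mathcal A$, we obtain
$$\operatorname{KL}(p_{\mathcal A}\,\|\,p_0)\le\log\int\frac{p_{\mathcal A}^2}{p_0}\le\frac1q\log\frac1{\mathbb P(\mathcal A)}+\tau m\Big(\frac m{d^2}+\gamma^2\Big)(\log d)^C.$$
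The first term averages to $o(m)$ over $\mathcal A$, by the choice of $q$. The second is $o(m)$ for large $C_0$. Since $p_0$ depends on $\Xi$ but not on $z_S$, the average of these divergences bounds the contribution of $\mathcal E$ to the conditional mutual information. ∎

### C.3 Proof of Theorem 5.1

By (S3), the part of $\Xi$ other than the profiles has entropy $o(m)$ given $\omega$. Propositions 5.1 and 5.2 therefore give
$$\mathsf I(z_S;\mathcal Y_T)\le\mathsf I(z_S;\Xi\mid\omega)+\mathsf I(z_S;\mathcal Y_T\mid\Xi,\omega)=o(m).$$
Each value of $z_S$ has probability at most $k^{-m}(1-m/d)^{-m}$. For any $\hat z$ independent of $z_S$, Hoeffding's inequality gives
$$\mathbb P\big(\operatorname{err}(\hat z)\le1-1/k-\varepsilon\big)\le k!\,(1-m/d)^{-m}e^{-2\varepsilon^2m}\le e^{-\varepsilon^2m}. \tag{C.5}$$
Apply the data-processing inequality to the indicator of this event, under the joint law of $(z_S,\mathcal Y_T)$ and under the product of its marginals. For an estimator based on $\mathcal Y_T$, the event then has probability at most $(\mathsf I(z_S;\mathcal Y_T)+\log2)/(\varepsilon^2m)\to0$. ∎

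## D Proofs: Correlated noise

By (A.2), the law of $Y^S$ is determined by the matrices $(\Phi^a\Gamma)_{SS}$, $a\ge0$. We prescribe these for $a\le L$, with $L$ a small power of $d$, as in moment matching for linear systems (Antoulas, 2005). The main task is to show that the resulting linear constraints on $\Gamma$ are almost orthonormal.

### D.1 Powers of the centred adjacency matrix

Given $z$, the matrix of variances $\operatorname{Var}(A_{uv}\mid z)$ is symmetric, and all its row sums equal some $\sigma^2$. Since $b_{\rm in}<1$, $\sigma^2$ is of order $n$. Put
$$N=(A-\mathbb E[A\mid z])^\top/\sigma.$$
Given $z$, the entries of $N$ are independent, centred and bounded by $Cn^{-1/2}$, and its diagonal is zero. Their variances are at most $C/d$ and form a doubly stochastic matrix. Let $\Omega$ be the off-diagonal part of $NN^\top$, and fix $0<c_0<\min\{(1-\beta)/8,\,1/12,\,\alpha/2\}$.

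The next proof uses the walk-encoding method of Füredi and Komlós (1981), in the non-backtracking setting of Bordenave, Lelarge and Massoulié (2018).

**Lemma D.1.** *Let $1\le L\le d^{c_0/30}$. W.h.p., every matrix $\Lambda$ of the form $N^a$ with $1\le a\le L$, or $N^a\Omega N^{\top b}$ with $0\le a,b<L$, satisfies*
$$\|\Lambda\|\le C(L\log d)^{24},\qquad\|\Lambda_{SS}\|\le d^{-c_0/2}.$$

*Proof.* Condition on $z$ and let $q=\lceil\log d\rceil$. Expand $\mathbb E\operatorname{Tr}(\Lambda_{SS}\Lambda_{SS}^\top)^q$ as a sum over closed walks of a common length $t\le4qL$. Each step uses an entry of $N$, that is, a directed edge, forwards or backwards according to a fixed pattern. A walk consists of $2q$ segments. Their endpoints, which we call junctions, lie in $S$. Within a segment, consecutive steps use different edges. Only walks that use each of their edges at least twice contribute.

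Regard the edges of such a walk as an undirected multigraph with $v$ nodes and $e$ edges. Let $s\le2q$ be the number of distinct junctions, and put
$$\chi=e-v+1,\qquad\nu=t-2e,\qquad w=12\chi+8s+\nu.$$
Every node other than a junction has degree at least two. Call a node special if it is a junction or has degree at least three. From $\sum(\deg-2)=2\chi-2$, there are at most $2\chi+s$ special nodes besides the junctions. It follows that the degrees of the special nodes sum to at most $6\chi+4s$. The edges touching them are used at most $w$ times in total. So at most $w$ steps start at a special node, and in particular $w\ge2q$.

For each such step, record its time, the time of the first visit to its starting node, and the time of the first use of its edge. These records determine the walk up to relabelling of nodes. Indeed, between special nodes the walk crosses a whole chain of degree-two nodes without turning back. If the first edge of the chain is new, so are all its interior nodes. Otherwise the chain has been crossed before, and the records identify it and its direction. Hence there are at most $(2t)^{3w}$ walks with a given $w$, up to relabelling.

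An edge used $j\ge2$ times contributes at most its variance times $(Cn^{-1/2})^{j-2}$. Choose a spanning tree rooted at a junction, and bound the variance of each of the other $\chi$ edges by $C/d$. Sum over the node labels, starting from the leaves. A non-root node contributes at most $Cm/d$ if it is a junction, and at most 1 otherwise. The root contributes $m$. The total over all relabellings is at most
$$d\,(Cm/d)^s(C/d)^\chi(Cn^{-1/2})^\nu\le d^{1-c_0w}.$$
Since $(2t)^3\le d^{c_0/5}$, summing over $w\ge2q$ bounds the expected trace by $2d^{1-8c_0q/5}$.

For $\mathbb E\operatorname{Tr}(\Lambda\Lambda^\top)^q$, the factor $(Cm/d)^s$ is absent. The total over relabellings is then at most $d^{1-c_0\max\{w-16q,0\}}$, and the expected trace is at most $4d(2t)^{48q}$. Markov's inequality and a union bound over the at most $2L^2$ matrices give both claims. ∎

### D.2 Proof of Theorem 6.1

Let $L=\lfloor d^{c_1}\rfloor$ with $0<c_1\le c_0/30$. Call a quantity *small* if it is at most $L^Cd^{-c}$, with $C$ and $c$ independent of $c_1$. We take $c_1$ so small that each of the finitely many such bounds below is at most a negative power of $d$. We work on an event of high probability, and set $\Sigma=I$ outside it.

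*Step 1: almost orthonormal constraints.* By Bernstein's inequality, $NN^\top=I+\Omega+\Theta$ with $\Theta$ diagonal and $\|\Theta\|\le n^{-1/2}\log d$. For $a,b\ge1$,
$$N^aN^{\top b}=N^{a-1}N^{\top(b-1)}+N^{a-1}(\Omega+\Theta)N^{\top(b-1)}.$$
Iterating and applying Lemma D.1 shows that
$$\max_{0\le a,b\le L}\big\|(N^aN^{\top b})_{SS}-\mathbf 1\{a=b\}I\big\|\quad\text{is small.} \tag{D.1}$$

Write
$$\Phi=-\varrho D^{-1/2}\bar AD^{-1/2}+\varsigma M,\qquad M=\frac{\bar D}\sigma D^{-1/2}(A^\top-\bar A)D^{-1/2},\qquad\varsigma=-\frac{\varrho\sigma}{\bar D}.$$
Here $|\varsigma|$ is of order $n^{-1/2}$. Let $B=C(L\log d)^{24}\ge1$ be the bound of Lemma D.1. By (R1), $\|M-N\|\le CBn^{-1/2}\log d$. Induction on $a$ in
$$M^a-N^a=\sum_{j<a}M^j(M-N)N^{a-1-j}$$
shows that, for $a\le L$, $\|M^a\|\le2B$ and $\|M^a-N^a\|$ is small. So (D.1) also holds for $M$.

Let $\mathcal K$ be the span of the columns of $M^{\top a}D^{-1/2}\bar A$, $0\le a<L$. Its dimension is at most $kL$. Let $\Pi$ be the orthogonal projection onto $\mathcal K$. The matrices $M$ and $\Pi$ are equivariant under relabelling of the nodes. By exchangeability, for $a\le L$,
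$$\mathbb E\Big[\|(M^a\Pi)_{S\bullet}\|_F^2\,\mathbf 1\{\|M^a\|\le2B\}\Big]\le\frac md\,4B^2kL.$$
By Markov's inequality, $\max_{a\le L}\|(M^a\Pi)_{S\bullet}\|$ is small.

Let $V$ have the column blocks $I_{\bullet S},M^\top I_{\bullet S},\dots,M^{\top L}I_{\bullet S}$, followed by an orthonormal basis of $\mathcal K$. Summing the bounds over the blocks shows that $\|V^\top V-I\|$ is small.

*Step 2: matching the first $L$ terms.* Let $\Gamma_*$ solve (3.1) for $\Phi_*$ and identity noise covariance. Let $G$ consist of the blocks $(\Phi_*/\varsigma)^a\Gamma_*$, $0\le a\le L$, stacked above $\dim\mathcal K$ zero rows. Both $\|\Phi_*/\varsigma\|$ and $\|\Gamma_*-I\|$ are $O(d^{-\eta})$. So $G$ is within $O(d^{-\eta})$ of $(I,0,\dots,0)^\top$ in spectral norm, and
$$X=V(V^\top V)^{-1}G\quad\text{satisfies}\quad V^\top X=G,\qquad\|X-I_{\bullet S}\|\le d^{-c}.$$
The columns of $X$ are orthogonal to $\mathcal K$, which means that $\bar AD^{-1/2}M^aX=0$ for $a<L$. By induction, $\Phi^aX=\varsigma^aM^aX$ for $a\le L$. Hence
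$$(\Phi^aX)_{S\bullet}=\Phi_*^a\Gamma_*,\qquad0\le a\le L. \tag{D.2}$$

*Step 3: the noise covariance.* Let $\Gamma^\circ$ be the matrix (3.2). By (B.1) and (R3), it is within $d^{-c}$ of $(I-\bar\Phi)^{-1}$ in spectral norm. The entries of $(I-\bar\Phi)^{-1}-I$ are $O(1/d)$, so its columns in $S$ have Frobenius norm $O(\sqrt{m/d})$. Thus $E=X-\Gamma^\circ_{\bullet S}$ satisfies $\|E\|\le d^{-c}$. Its block $E_{S\bullet}=\Gamma_*-\Gamma^\circ_{SS}$ is symmetric. Set
$$\Gamma=\Gamma^\circ+EI_{S\bullet}+I_{\bullet S}E^\top-I_{\bullet S}E_{S\bullet}I_{S\bullet}.$$
Then $\Gamma$ is symmetric, $\Gamma_{\bullet S}=X$ and $\|\Gamma-\Gamma^\circ\|\le3\|E\|$.

Define $\Sigma$ by (3.1). We have $\|\Sigma-I\|\le6\|E\|$, so $\Sigma$ is positive definite. By uniqueness in (3.1), $\Gamma/2$ is the stationary covariance for this noise. The cases $a=0,1$ of (D.2) give
$$\Sigma_{SS}=\Gamma_*-\tfrac12(\Phi_*\Gamma_*+\Gamma_*\Phi_*^\top)=I.$$
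This proves (i).

*Step 4: total variation.* On any finite grid, compare (A.2) for $Y^S$ and for the target process. By (D.2), all terms with $a\le L$ agree. The two covariance matrices therefore differ by at most $C\sqrt{m\tau}\,\varrho^L$ in Frobenius norm. By (A.1), the target covariance is within $o(1)$ of the identity in spectral norm.

The formula for the Kullback–Leibler divergence between Gaussian laws and Pinsker's inequality now bound the total variation distance by $C\sqrt{m\tau}\,\varrho^L$. The bound does not depend on the grid, so it holds for the continuous paths. Taking $c<c_1$ small enough proves (ii).

Finally, for $\Phi_*=0$, the joint law of $(z_S,\mathcal Y_T)$ is within $o(1)$ in total variation of a law under which the two are independent. The last assertion follows from (C.5). ∎
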